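# Exact Sensitivity Analysis for Incremental and Decremental Data Modification in Smoothed Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instances are often added to or removed from the training set of a large-scale classifier. Incremental learning then returns the exact new classifier but scans all the data, while sensitivity analysis avoids the scan but returns only bounds. We show that linear support vector machines allow exactness without the scan, provided that the instances, which are otherwise arbitrary, carry Gaussian noise of standard deviation $\sigma$. For the squared hinge loss with regularization constant $C$, we follow $n$ additions or $n$ removals, in any fixed order, in expected amortized time $\mathrm{poly}(d,1/\sigma,\log(n/C))$, where $d$ is the dimension. Exact leave-one-out cross-validation takes time nearly linear in $n$. When additions and removals are mixed arbitrarily, the amortized time for both the hinge and the squared hinge loss is $1/(C\sigma)$, up to a polynomial in $d$ and logarithms. Under the Orthogonal Vectors hypothesis this rate is essentially optimal, and the noise cannot be dispensed with.

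## 1. INTRODUCTION

A classifier is rarely trained only once. New instances arrive, old ones are withdrawn, and cross-validation removes each instance in turn. Ideally, the price of such a modification would depend on its size and hardly at all on the number $n$ of unchanged instances. Least squares has this property because its solution obeys a rank-one update formula. For the support vector machine (SVM), three kinds of methods have been developed.

The first kind uses parametric programming. Cauwenberghs and Poggio [1] follow a piecewise linear path from the old solution to the new one, and [2] treats several instances at once. The result is exact, but every piece requires a pass over the data to find the next instance that reaches the margin [3]. Moreover, parametric SVM paths can have exponentially many pieces [4].

The second kind restarts an iterative solver from the old solution [5]. Variance reduction lowers the number of gradients needed [6, 7]. These methods are approximate, and their guarantees that avoid full passes over the data depend polynomially on the inverse accuracy.

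The third kind is sensitivity analysis. Okumura et al. [8] enclose the new solution in a sphere computed from the modified instances alone, and Hanada et al. [9] generalize the construction. Zhou et al. [10] cut this sphere with a half space derived from a Taylor approximation. Such tests are fast, but they leave some labels undecided, and they loosen as modifications accumulate or as $C$ decreases.

We ask whether the width of the bounds can be brought to zero at a cost that is only polylogarithmic in $n$. We study this question in the smoothed model of Spielman and Teng [11]. Our algorithm, the *nested sphere test*, follows the path of [1] while a hierarchy of spheres hides almost all instances from it. Our contributions are as follows.

- **Additions only, or removals only.** For the squared hinge loss, the exact classifier is maintained in expected amortized time $\mathrm{poly}(d,1/\sigma,\log(n/C))$, in any fixed order (Theorem 1).
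- **Mixed modifications.** For both losses, the amortized time is $1/(C\sigma)$ times a polynomial in $d$ and logarithms (Theorem 2).
- **Cross-validation.** For the squared hinge loss, all $n$ leave-one-out classifiers are computed exactly in time nearly linear in $n$ (Theorem 3).
- **Lower bounds.** Under the Orthogonal Vectors hypothesis, Theorem 2 is essentially tight. Theorem 1 becomes false if we drop the noise, allow mixing, or use the hinge loss (Theorem 4).

We know of no earlier exact SVM update whose time is proved to be polynomial in $d$ and polylogarithmic in $n$. The central step is to show that, along any chain of additions, the *total* relative distance travelled by the classifier is polylogarithmic in $n/C$.

Several ingredients come from earlier work. Smoothed pivot counts that are polylogarithmic in $n$ are known for the simplex method [12, 13, 14], and a polynomial count is known for the Lasso path [15]. We take the log-Lipschitz substitute for Gaussian noise from [13]. Counting pieces through path length, and exploiting a random direction, are in the spirit of [14, 16]. Each of our spheres performs safe sample screening [17] and is refreshed like a Verlet neighbour list [18]. A separation between partially and fully dynamic problems, in the dependence on $d$, is known for least squares [19].

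Section 2 fixes the model and the tasks. Section 3 presents and analyses the algorithm. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. NOTATION AND BACKGROUND

### 2.1 Problem Setup

An instance $(x_i,y_i)$ enters only through $a_i=y_ix_i\in\mathbb R^d$. Its *slack* is $r_i(w)=1-a_i^\top w$. The classifier of a data set $\mathcal D$ is the minimizer of

$$F_{\mathcal D}(w)=\frac\lambda2\|w\|^2+\frac1p\sum_{i\in\mathcal D}r_i(w)_+^{\,p}. \tag{1}$$

Here $p=1$ is the hinge loss and $p=2$ is the squared hinge loss (L2-SVM). As in [10], there is no intercept.

The data set never has more than $n\ge3$ instances. We put $C=\lambda/n$ and assume $0<C\le1$. We hold $\lambda$ fixed, as in [1]. The papers [8, 10] instead fix the ratio of $\lambda$ to the current size, and the two conventions agree after equally many additions and removals.

A *modification* adds or removes one instance. An adversary chooses centres $\bar a_i$ with $\|\bar a_i\|\le1$, together with a sequence of modifications starting from the empty set. Each $a_i$ is then drawn once, independently, from $N(\bar a_i,\sigma^2I)$. The algorithm sees the modifications one at a time and must return the exact minimizer of (1) after each. Arithmetic operations, comparisons and square roots of real numbers have unit cost.

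For a large absolute constant $c_0$, define

$$\kappa=c_0d\log n,\qquad \tau=\sigma/\sqrt\kappa,\qquad \ell=\log(n/C),\qquad s(w)=\sqrt{1+\|w\|^2}.$$

As is customary, we assume $\sigma\le1/\sqrt\kappa$, so that $\kappa\le1/\tau$. Larger noise reduces to this case by rescaling the data and $\lambda$.

The signs $\lesssim$ and $\gtrsim$ hide absolute constants. The letter $\Pi$ denotes a fixed polynomial in $d$ and $\log(n/(C\sigma))$, which may change between occurrences. We use the following facts without comment.

- The function $s$ is 1-Lipschitz, and $s(w)\le5\|w\|$ when $\|w\|\ge1/4$.
- If $\|a_i\|\le2$, then $r_i(w)\le3s(w)$. If also $\|w\|<1/4$, then $r_i(w)>1/2$.

### 2.2 Sensitivity analysis tasks

**Task 1. Sensitivity of coefficients.** Give lower and upper bounds for every coefficient of the updated classifier. The quality measure is the gap between the bounds.

**Task 2. Sensitivity of test instance labels.** Find the sign of the updated score of a test instance. The quality measure is the fraction of instances left undecided.

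**Task 3. Leave-one-out cross-validation.** For every training instance, find the classifier trained without it.

The first two tasks are those of [10]. Cross-validation is the main application in [8].

## 3. SENSITIVITY ANALYSIS VIA NESTED SPHERE TEST

We first reduce the running time to two quantities of the update path, its number of breakpoints and its relative length. We then estimate both.

### 3.1 Region Test

#### 3.1.1 Path

Consider one modification. Let $\mathcal D$ be the smaller of the two data sets and let $a_0$ be the modified instance. Write $w_0^\star$ and $w_1^\star$ for the classifiers of the smaller and the larger set.

For $g\in\mathbb R^d$, let $W(g)$ minimize $F_{\mathcal D}(w)-g^\top w$. It is characterized by

$$\lambda w=g+\sum_{i\in\mathcal D}\alpha_ia_i. \tag{2}$$

For $p=2$, the multiplier is $\alpha_i=r_i(w)_+$. For $p=1$, it is $1$ if the slack is positive, $0$ if the slack is negative, and lies in $[0,1]$ if the slack is zero. By strong convexity, $W$ is monotone and $1/\lambda$-Lipschitz.

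Once the signs of all slacks are fixed, these conditions are linear. Hence each sign vector occurs on a convex set of vectors $g$. On that set $W$ is affine, with linear part

$$J=\frac1\lambda\,\mathrm{Proj}_{\{a_i:\,r_i=0\}^\perp}\quad(p=1),\qquad J=\Big(\lambda I+\sum_{r_i>0}a_ia_i^\top\Big)^{-1}\quad(p=2). \tag{3}$$

The number of sign vectors is at most the number of faces of an arrangement of $n$ hyperplanes, which is at most $(2n+1)^d\le n^{2d}$.

Let $\alpha_0$ be the multiplier of $a_0$ in the larger problem. The path $w(\mu)=W(\mu a_0)$, $0\le\mu\le\alpha_0$, joins $w_0^\star$ to $w_1^\star$. An addition follows it forwards and a removal follows it backwards. A *piece* is a maximal open subinterval on which the sign vector is constant. Let $Z$ be the number of breakpoints between pieces, and define the *relative length*

$$\mathcal L=\int_0^{\alpha_0}\frac{\|\dot w(\mu)\|}{s(w(\mu))}\,d\mu,\qquad \dot w=Ja_0 .$$

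By monotonicity, $r_0(w(\mu))$ is nonincreasing. If $r_0(w_0^\star)\le0$, the path is trivial. Otherwise, for $p=1$ it ends when $r_0=0$ or $\mu=1$. For $p=2$ it ends when $\mu=r_0(w(\mu))$, and $\alpha_0\le\sqrt n$ because the optimal value is at most $n/2$. In either case, if $\|a_0\|\le2$, then

$$\alpha_0\le3\min_{0\le\mu\le\alpha_0} s(w(\mu)),\qquad \int_0^{\alpha_0}\frac{d\mu}{s(w(\mu))}\le3,\qquad \mathcal L\le\frac6\lambda. \tag{4}$$

Call $i\in\mathcal D$ *critical* at $\mu$ if $r_i(w(\mu))=0$ and $\alpha_i\in\{0,1\}$.

**Lemma 1 (General Position).** With probability one, the instances of zero slack at any $w$ are linearly independent. No instance is critical at an end of the path or throughout a piece, and no two instances are critical at the same $\mu$.

*Proof.* Almost surely, no $d+1$ instances lie on an affine hyperplane, and any $d$ or fewer are linearly independent. This gives the first claim.

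Suppose one instance $i$, or two instances $i,k$, are critical. Fix their multipliers and solve (2) using the signs of the other instances. This gives one of finitely many formulas $w(\mu)=u+\mu Ja_0$. Here $J\ne0$ is formed without the chosen critical instances, and $u$ is affine in them and does not involve $a_0$.

Criticality at $\mu=0$, criticality throughout a piece, and simultaneous criticality imply, respectively,

$$1-a_i^\top u=0,\qquad a_i^\top Ja_0=0,\qquad (1-a_i^\top u)\,a_k^\top Ja_0=(1-a_k^\top u)\,a_i^\top Ja_0 .$$

Given the other instances, each is a nontrivial polynomial equation. For the first and third, this is seen by setting $a_i=0$. Each therefore has probability zero. The case $\mu=\alpha_0$ is the case $\mu=0$ of the larger set. ∎

The multipliers are thus unique and continuous, and at a breakpoint only the critical instance changes sign. For $p=2$, its slack switches between positive and negative. For $p=1$, it switches between zero and the sign dictated by $\alpha_i$.

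We store the sums of $a_i$ and $a_ia_i^\top$ over positive slacks, together with the instances of zero slack. A piece then costs $O(d^3)$, apart from one task: finding the first nonzero slack that reaches zero.

#### 3.1.2 Noise

Following [13], we analyse a slightly different noise law. Let $\varphi(r)=r^2/2$ for $r\le\sqrt\kappa$, and $\varphi(r)=\sqrt\kappa\,r-\kappa/2$ otherwise. Give $a_i$ the density $\gamma_i(a)\propto\exp(-\varphi(\|a-\bar a_i\|/\sigma))$. It satisfies

$$\gamma_i(a)\le e^{\|a-a'\|/\tau}\,\gamma_i(a'). \tag{5}$$

Its one-dimensional marginals inherit (5), so their densities are at most $1/\tau$. In Section 3, the symbols $\mathbb P$ and $\mathbb E$ refer to this law. All statements about running time refer to the Gaussian law.

For $K\subseteq\mathbb R^d$, let $\#K$ be the number of instances of $\mathcal D$ in $K$, and let $\nu(K)=\mathbb E\,\#K$. Call $\mathcal D$ *regular* if $\|a_i-\bar a_i\|\le\sigma\sqrt\kappa$ for all $i\in\mathcal D$ and

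$$\#K\le8\nu(K)+\kappa,\qquad \nu(K)\le8\,\#K+\kappa \tag{6}$$

for every intersection $K$ of at most two half spaces. Let $\mathcal G$ be the event that $\mathcal D$ is regular and $\|a_0-\bar a_0\|\le\sigma\sqrt\kappa$. On $\mathcal G$, all instances have norm at most 2.

**Lemma 2 (Regular Data).** Under either law, $\mathcal G$ fails with probability at most $n^{-10d}$. For any nonnegative function $X$ of these instances, the Gaussian expectation of $1_{\mathcal G}X$ is at most $2\,\mathbb E[1_{\mathcal G}X]$. Also $\mathbb E\|a_i\|\lesssim1$.

*Proof.* For $r\ge R\ge\sqrt\kappa$ we have $\varphi(r)\ge\sqrt\kappa(R+r)/4$. Moreover,

$$\int e^{-\varphi(\|x\|)}dx\ge(2\pi)^{d/2},\qquad \int e^{-\sqrt\kappa\|x\|/4}dx\le\big(8\sqrt{d/\kappa}\big)^d\le1 .$$

Hence $\mathbb P(\|a_i-\bar a_i\|>\sigma R)\le e^{-\sqrt\kappa R/4}$, which bounds $\mathbb E\|a_i\|$.

On the ball of radius $\sigma\sqrt\kappa$ about $\bar a_i$, the Gaussian density is a constant multiple of $\gamma_i$, and the constant is at least 1. So under either law, all instances lie in their balls with probability at least $1-ne^{-\kappa/4}\ge1/2$. Conditionally on this event the two laws coincide, which gives the comparison of expectations.

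For (6) we use symmetrization [20]. Let $\#'K$ count an independent copy of the data. By Markov's inequality, $\#'K\le2\nu(K)$ with probability at least $1/2$. If $\nu(K)\ge8$, then by Chebyshev's inequality $\#'K\ge\nu(K)/2$ with probability at least $1/2$. So if $K$ violates (6), then with probability at least $1/2$ one of $\#K,\#'K$ is at least $\kappa/2$ and at least four times the other.

Swap each instance with its copy independently at random. By Hoeffding's inequality, this imbalance has probability at most $2e^{-0.09\kappa}$ for each fixed $K$. The sets $K$ have at most $(2n+1)^{2d+2}$ traces on the double sample. Therefore (6) fails with $\mathbb P$-probability at most $4(2n+1)^{2d+2}e^{-0.09\kappa}$. The comparison above transfers this to the Gaussian law, and a large $c_0$ finishes the proof. ∎

#### 3.1.3 Nested Spheres

Let $h=\lceil\log_2(n/\tau)\rceil$. For $j=1,\dots,h$, the algorithm keeps:

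- a closed ball $B_j$ that contains the current classifier, with centre $q_j$ and radius $R_j=2^{-j}s(q_1)$;
- the list $I_j$ of instances whose hyperplane $\{w:r_i(w)=0\}$ is within distance $2R_j$ of $q_j$.

Initially all centres are $0$. Put $B_0=\mathbb R^d$ and $I_0=\mathcal D$. The modified instance leaves the lists before its path is followed, or enters them afterwards, at cost $O(dh)$. Each piece is processed in two steps.

1. For $j=h,h-1,\dots,0$, compute the end of the piece while monitoring only the slacks in $I_j$. Stop as soon as the resulting point $w'$ lies in $B_j$.
2. Let $k$ be the smallest index with $w'\notin B_k$, or $k=h+1$ if there is none. For $j=k,\dots,h$, set $q_j=w'$ and extract the new $I_j$ from $I_{j-1}$.

**Proposition 1 (Nested Sphere Test).** The algorithm is exact with probability one. Its expected time on modifications $t=1,\dots,T$ is at most

$$\Pi\sum_{t=1}^T\Big(1+\mathbb E[1_{\mathcal G_t}Z_t]+\frac n\sigma\,\mathbb E[1_{\mathcal G_t}\mathcal L_t]\Big). \tag{7}$$

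*Proof.* A segment inside $B_j$ meets only hyperplanes of $I_j$. Hence Step 1 returns the true end of the piece, and it stops at some $j\ge k-1$. Step 2 is correct because, for $j\ge2$, a hyperplane within $2R_j=R_{j-1}$ of $w'\in B_{j-1}$ is within $2R_{j-1}$ of $q_{j-1}$.

All centres lie in $B_1$. Thus $s(q_j)\ge s(q_1)/2$, and $s\le2s(q_1)$ on $B_j$ for $j\ge1$. On $\mathcal G_t$, every $i\in I_j$ therefore satisfies $|r_i(q_j)|\le8\cdot2^{-j}s(q_j)$. If $\|q_j\|\ge1/4$, this confines $a_i$ to a slab of width $80\cdot2^{-j}$. If $\|q_j\|<1/4$, it is impossible for $j\ge5$. By (6) and the bound on marginal densities,

$$|I_j|\lesssim\kappa+n2^{-j}/\tau\qquad(0\le j\le h).$$

So on $\mathcal G_t$ a piece costs $O(d^3+dh\kappa+dn2^{-k}/\tau)$. For $k=h+1$ the last term is $O(d)$.

For $k\le h$, the classifier has travelled from $q_k$ to the boundary of $B_k$ since level $k$ was last centred. This stretch has relative length at least $2^{-k-1}$, and for fixed $k$ the stretches are disjoint. We charge the last term to the stretch. Each unit of relative length receives $O(dhn/\tau)$ in total.

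If the stretch meets a modification where $\mathcal G_t$ fails, we instead charge the actual list work, $O(dhn)$, to that modification. It is charged at most once per level. Its own cost and these charges total at most $n^{2d+1}\Pi$. Lemma 2 now gives (7). ∎

### 3.2 Path Estimates

We take $p=2$ in this subsection, except in the first bound of Lemma 5. Let $P_0\le P_1$ be the optimal values of the smaller and the larger problem. Let $S_0$ be the number of $i\in\mathcal D$ with $r_i(w_0^\star)>0$. Define

$$N(w)=\#\{i\in\mathcal D:\ r_i(w)\ge-2\tau\|w\|\},\qquad \Phi=\mathbb E\left[1_{\mathcal G}\,\frac{1\{r_0(w_0^\star)>0\}}{1+S_0}\right].$$

#### 3.2.1 Curvature

When there are many support vectors, the noise makes the objective strongly curved, however small $\lambda$ is.

**Lemma 3 (Curvature).** There is an absolute constant $A\ge1$ such that the following hold for regular $\mathcal D$.

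(a) At every $w$, we have $N(w)\operatorname{tr}J\lesssim d\tau^{-2}+\kappa\operatorname{tr}J$.

(b) The multipliers at $w_0^\star$ satisfy $\sum_i\alpha_i=2P_0\le S_0$ and $\max_i\alpha_i\le A/\tau$. Also $N(w_0^\star)\lesssim\tau^{-2}(1+P_0)$.

(c) Let $\|a_0\|\le2$, and let $w\in\{w_0^\star,w_1^\star\}$ satisfy $N(w)\ge A\tau^{-3}$. Then $\mathcal L\lesssim1/(\tau^2N(w))$ and $S_0\gtrsim N(w)$.

*Proof.* We claim that there are absolute constants $A',c>0$ with the following property. If $N(w)\ge A'\kappa$, then for every unit vector $v$, at least $cN(w)$ instances satisfy

$$r_i(w)\ge\tau s(w)/5,\qquad |a_i^\top v|\ge\tau. \tag{8}$$

Suppose $\|w\|\ge1/4$. By (6), the half space defining $N(w)$ has $\nu$-mass at least $(N(w)-\kappa)/8$. A translation of length $4\tau$ turns it into $H=\{a:1-a^\top w\ge2\tau\|w\|\}$.

Replacing $v$ by $-v$ if necessary, at least half the mass of $H$ has $a^\top v\ge0$. Translating that part by $\tau v$ places it inside

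$$\{a:\ 1-a^\top w\ge\tau\|w\|,\ a^\top v\ge\tau\}.$$

By (5), the two translations lose a factor of at most $e^5$. A second use of (6) proves the claim. If $\|w\|<1/4$, the first condition in (8) is automatic, and the same argument applies with $H=\mathbb R^d$.

(a) If $N(w)\ge A'\kappa$, then (8) gives $\|J\|\le1/(c\tau^2N(w))$. Otherwise $N(w)\lesssim\kappa$.

(b) Multiplying (2) by $w_0^\star$ gives $\lambda\|w_0^\star\|^2=\sum\alpha_i(1-\alpha_i)$. Hence $2P_0=\sum\alpha_i\ge\sum\alpha_i^2$, and Cauchy–Schwarz gives $\sum\alpha_i\le S_0\le N(w_0^\star)$.

If $N(w_0^\star)<A'\kappa$, the remaining assertions follow from $\kappa\le1/\tau$. Otherwise (8) gives $P_0\gtrsim N(w_0^\star)\tau^2s(w_0^\star)^2$. This bounds $N(w_0^\star)$. Since $P_0\le N(w_0^\star)$, it also gives $\alpha_i\le3s(w_0^\star)\lesssim1/\tau$.

(c) In the ball of radius $\tau s(w)/20$ about $w$, the instances in (8) keep a positive slack. So $\|J\|\le1/(c\tau^2N(w))$ there. By (4), the part of the path in this ball has Euclidean length at most $6s(w)/(c\tau^2N(w))$. For large $A$ this is less than the radius. The path therefore never leaves the ball, and both assertions follow. ∎

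#### 3.2.2 Speed

With few support vectors, $\|J\|$ can be as large as $1/\lambda$. The randomness of $a_0$ replaces this factor by a logarithm.

**Lemma 4 (Speed).** Fix any data $\mathcal D$, and let $\pi=\mathbb P(r_0(w_0^\star)>0\mid\mathcal D)$. Then

$$\mathbb E\Big[1\{\|a_0\|\le2\}\int_0^{\alpha_0}\frac{\operatorname{tr}J}{s}\,d\mu\ \Big|\ \mathcal D\Big]\lesssim\frac{d\ell^2\pi}{\tau}. \tag{9}$$

Consequently,

$$\mathbb E[1_{\mathcal G}\mathcal L]\lesssim d\ell^2\tau^{-4}(\Phi+n^{-10}). \tag{10}$$

*Proof.* Let $Q(g)$ be the value of $\operatorname{tr}J/s$ at $W(g)$. The function $\psi=s\log s$ satisfies

$$\|\nabla\psi\|\le1+\log s,\qquad \nabla^2\psi=I/s+(\log s)\nabla^2s\succeq I/s .$$

Hence the Lipschitz vector field $g\mapsto\nabla\psi(W(g))$ has divergence $\operatorname{tr}(\nabla^2\psi\,J)\ge Q(g)$ almost everywhere.

For $\|g\|\le3\sqrt n$ we have $\|W(g)\|\le\sqrt{n/\lambda}+3\sqrt n/\lambda$, so the field has norm $O(\ell)$. By the divergence theorem, the mean of $Q$ over any ball of radius $\rho$ in this region is $O(d\ell/\rho)$.

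Let $K=\{a:a^\top w_0^\star<1,\ \|a\|\le2\}$. Let $\zeta$ be independent and uniform in the ball of radius $\tau$ about $0$. For $0<\mu\le\sqrt n$, two uses of (5) give

$$\mathbb E[1_K(a_0)Q(\mu a_0)]\le e\,\mathbb E[1_K(a_0+\zeta)Q(\mu a_0+\mu\zeta)]\lesssim\frac{d\ell}{\mu\tau}\,\mathbb P(\operatorname{dist}(a_0,K)\le\tau)\lesssim\frac{d\ell\pi}{\mu\tau}.$$

The left side is also at most $d\pi/\lambda$. Integrating the smaller of the two bounds over $(0,\sqrt n]$ proves (9).

For (10), note that $\mathcal L=0$ unless $r_0(w_0^\star)>0$. If $S_0\ge A\tau^{-3}$, use Lemma 3(c). Otherwise use (9), together with $\|\dot w\|\le2\operatorname{tr}J$ and $1\lesssim\tau^{-3}/(1+S_0)$. Restoring the indicator of $\mathcal G$ costs the term $n^{-10}$. ∎

#### 3.2.3 Breakpoints

**Lemma 5 (Breakpoints).** For both losses, $\mathbb E[1_{\mathcal G}Z]\lesssim dn/(\lambda\tau)$. For $p=2$, also $\mathbb E[1_{\mathcal G}Z]\lesssim d\ell^2\tau^{-3}$.

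*Proof.* Let $p=2$. Each breakpoint ends a piece on which some slack is negative and tends to zero at that end. On $\mathcal G$ we have $|\dot r_i|\le4\operatorname{tr}J$, and a negative slack forces $\|w\|\ge1/2$. Therefore

$$1_{\mathcal G}Z\le\liminf_{\epsilon\to0}\frac4\epsilon\int_0^\infty f_\mu\sum_{i\in\mathcal D}1\{-\epsilon<r_i(w(\mu))<0\}\,d\mu, \tag{11}$$

where $f_\mu=1\{\|a_0\|\le2,\ \mu<r_0(w),\ \|w\|\ge1/2\}\operatorname{tr}J$, evaluated at $w=w(\mu)$.

Fix $\mu$ and $i$, and condition on every instance except $a_i$. Let $u$ be the point $w(\mu)$ computed without instance $i$. Then $r_i(w(\mu))<0$ if and only if $r_i(u)<0$. On this event $w(\mu)=u$, and $f_\mu$ does not depend on $a_i$. For $\|u\|\ge1/2$ and $\epsilon\le\tau/2$, inequality (5) gives

$$\mathbb P(-\epsilon<r_i(u)<0)\le\frac{e\epsilon}{\tau\|u\|}\,\mathbb P(-\tau\|u\|<r_i(u)<0).$$

Summing over $i$ and applying Fatou's lemma to (11), we obtain

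$$\mathbb E[1_{\mathcal G}Z]\lesssim\frac1\tau\,\mathbb E\Big[1\{\|a_0\|\le2\}\int_0^{\alpha_0}\frac{N(w)\operatorname{tr}J}{s(w)}\,d\mu\Big].$$

The first bound follows from $N\operatorname{tr}J\le nd/\lambda$ and (4). For the second, use Lemma 3(a), (4) and (9) when $\mathcal D$ is regular. When it is not, use $N\le n$, (9) and Lemma 2.

Now let $p=1$. Each breakpoint ends a piece on which some slack is nonzero and tends to zero at that end. We have $\alpha_0\le1$, and $|\dot r_i|\le4/\lambda$ on $\mathcal G$. By the same counting, it suffices to prove for each $\mu$ that

$$\mathbb P\big(0<|r_i(w(\mu))|<\epsilon,\ \|a_i\|\le2\big)\lesssim\epsilon/\tau .$$

Write $a_i=\rho\theta$ with $\rho>0$ and $\|\theta\|=1$. Condition on $\theta$ and on the other instances, and let $W_i$ be the map $W$ without instance $i$. If $r_i\ne0$, then for some $\alpha\in\{0,1\}$,

$$a_i^\top w(\mu)=\rho\cdot\theta^\top W_i(\mu a_0+\alpha\rho\theta).$$

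The second factor is nondecreasing in $\rho$. So for fixed $\alpha$, any two values $\rho<\rho'$ that put the product in $(1-\epsilon,1+\epsilon)$ satisfy $\rho'/\rho\le(1+\epsilon)/(1-\epsilon)$. The admissible $\rho\le2$ thus form a set of measure $O(\epsilon)$.

The conditional density $f$ of $\rho$ is proportional to $\rho^{d-1}\gamma_i(\rho\theta)$. It satisfies $f(\rho+t)\ge e^{-t/\tau}f(\rho)$ for $t\ge0$, and hence $f\le1/\tau$. ∎

#### 3.2.4 Progress

We would like to pay for the movement of the classifier with the growth of the optimal value. This can fail for individual data sets, because the classifier may slide far along an almost flat valley. The next proof shows that a small shear turns every such data set into one of comparable density on which the optimal value does grow.

**Lemma 6 (Progress).** If $\mathcal D\ne\emptyset$, then $\Phi\lesssim\tau^{-7}\big(\mathbb E\log(P_1/P_0)+n^{-9}\big)$.

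*Proof.* Call $a_0$ *deep* if $r_0(w_0^\star)\ge\tau s(w_0^\star)/5$. Fix $\mathcal D$. If $\|w_0^\star\|\ge1/4$, a translation of length $\tau$ shows that $a_0$ is deep with probability at least $\pi/e$. Otherwise every $a_0$ of norm at most 2 is deep. Since $P_0\le S_0$,

$$\Phi\lesssim\mathbb E\Big[1_{\mathcal G}\frac{1\{a_0\text{ deep}\}}{1+P_0}\Big]+n^{-10}. \tag{12}$$

We split this expectation into two cases.

**(a)** $\lambda\|w_0^\star\|^2\ge P_0/2$. Put $\delta=\|w_1^\star-w_0^\star\|$. Strong convexity gives

$$P_1-P_0\ge\tfrac\lambda2\delta^2+\tfrac12\big(r_0(w_0^\star)-2\delta\big)_+^2\gtrsim\min(1,\lambda)\,r_0(w_0^\star)^2\gtrsim\tau^2\min(1,P_0).$$

Hence $\log(P_1/P_0)\gtrsim\tau^2/(1+P_0)$. This case contributes $O(\tau^{-2})\,\mathbb E\log(P_1/P_0)$ to (12).

**(b)** $\lambda\|w_0^\star\|^2<P_0/2$. The multipliers at $w_0^\star$ now satisfy $\sum\alpha_i^2>3P_0/2$. Those below $1/2$ account for at most $\frac12\sum\alpha_i=P_0$ of this sum. By Lemma 3(b), the number of $i$ with $1/2\le\alpha_i\le A/\tau$ is therefore at least

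$$\max\big(1,\ \tau^2P_0/(2A^2)\big)\gtrsim\tau^2(1+P_0).$$

Define the event

$$E_i=\{\|a_0\|\le2,\ \ r_0(w_0^\star)\ge\tau/5,\ \ 1/2\le\alpha_i\le A/\tau\}.$$

Up to a constant, this case contributes to (12) at most

$$\tau^{-2}\sum_{i\in\mathcal D}\mathbb E\big[1_{E_i}(1+P_0)^{-2}\big]. \tag{13}$$

Put $t=\tau^2/(20A)$. Consider the shear that replaces $a_i$ by $a_i-ta_0$ and fixes every other instance. It is a volume-preserving bijection of the data space. By (5), on $E_i$ it changes the joint density by a factor of at most $e$. Primes denote quantities after the shear. We prove three facts on $E_i$.

*The old value grows little.* Let $x=(a_0^\top w_0^\star)_+\le1-\tau/5$. The sheared instance has slack at most $\alpha_i+tx$ at $w_0^\star$. Thus

$$P_0'\le P_0+t\alpha_ix+t^2/2\le P_0+1. \tag{14}$$

*The new value grows more.* For any data set and any weights $\beta_k\ge0$, the optimal value is at least

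$$\sum_k(\beta_k-\beta_k^2/2)-\frac1{2\lambda}\Big\|\sum_k\beta_ka_k\Big\|^2,$$

with equality at the true multipliers. Apply this to the larger sheared set, using the original multipliers on $\mathcal D$ and $\beta_0=t\alpha_i$. The vector sum is unchanged, since $\alpha_i(a_i-ta_0)+t\alpha_ia_0=\alpha_ia_i$. Hence $P_1'\ge P_0+t\alpha_i-t^2\alpha_i^2/2$.

Combining this with (14), and using $1+\alpha_i^2\le5\alpha_i^2$ and $t\alpha_i\le\tau/20$, we get

$$P_1'-P_0'\ge\frac{t\alpha_i\tau}5-\frac{t^2(1+\alpha_i^2)}2\ge t\alpha_i\Big(\frac\tau5-\frac\tau8\Big)\ge c_1\tau^3$$

for an absolute constant $c_1>0$.

*The sheared instance is counted by $N'$ at the classifier $w'$ of the smaller sheared set.* Otherwise its slack at $w'$ is below $-2\tau\|w'\|$. Then the original $a_i$ also has negative slack at $w'$. So $w'$ is optimal both without instance $i$ and with the original $a_i$. This gives $\alpha_i=0$, a contradiction.

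Change variables by the corresponding shear in each term of (13). By the three facts, (13) is at most a constant times

$$\tau^{-2}\,\mathbb E\Big[\frac{N(w_0^\star)\,1\{P_1-P_0\ge c_1\tau^3\}}{(1+P_0)^2}\Big]\lesssim\tau^{-4}\,\mathbb E\Big[\frac{1\{P_1-P_0\ge c_1\tau^3\}}{1+P_0}\Big]+\tau^{-2}n^{-9}.$$

Here we used Lemma 3(b) for regular $\mathcal D$, and $N\le n$ otherwise. Finally, $P_1-P_0\ge c_1\tau^3$ implies $\log(P_1/P_0)\gtrsim\tau^3/(1+P_0)$. ∎

### 3.3 Running Time

A *run* is a block of consecutive modifications that are all additions or all removals.

**Theorem 1 (Incremental and Decremental Learning).** Let $p=2$. On any sequence consisting of $b$ runs, the nested sphere test returns every intermediate classifier exactly, in expected total time

$$b\,n\,\sigma^{-12}\,\Pi .$$

In particular, adding $n$ instances in any order and then removing them in any order takes expected amortized time $\mathrm{poly}(d,1/\sigma,\log(n/C))$.

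*Proof.* A run has at most $n$ modifications, and its data sets form a chain. The terms $\log(P_1/P_0)$ telescope along the nonempty sets of the chain.

Every optimal value is at most $n/2$. If $a$ is a fixed member of the smallest nonempty set, every value in question is at least that of $\{a\}$, which is $1/(2+2\|a\|^2/\lambda)$. By Lemma 2, the telescoped sum has expectation $O(\ell)$. At most one modification of the run has $\mathcal D=\emptyset$, and it has $\Phi\le1$.

Lemma 6 therefore gives $\sum_t\Phi_t\lesssim\ell\tau^{-7}$ over the run. By (10),

$$\sum_t\mathbb E[1_{\mathcal G_t}\mathcal L_t]\lesssim d\ell^3\tau^{-11}.$$

Substitute this and the second bound of Lemma 5 into (7). ∎

**Theorem 2 (Mixed Modification).** Let $p\in\{1,2\}$. On any sequence of $T$ modifications, the nested sphere test returns every intermediate classifier exactly, in expected total time $T\,\Pi/(C\sigma)$.

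*Proof.* Substitute $\mathcal L\le6/\lambda$ from (4) and the first bound of Lemma 5 into (7), and use $n/\lambda=1/C$. ∎

### 3.4 Sensitivity analysis tasks

**Corollary 1 (Coefficients and Test Instance Labels).** Within the time bounds of Theorems 1 and 2, Task 1 is solved with gap zero. With $O(d)$ further time per test instance, Task 2 is solved with no instance left undecided.

*Proof.* The exact coefficient vector is available after each modification. ∎

**Theorem 3 (Leave-One-Out Cross-Validation).** Let $p=2$. All leave-one-out classifiers of $n$ instances are computed exactly in expected time $n\sigma^{-12}\Pi$.

If the centres are independent and identically distributed, then any fixed mixed sequence, such as a sliding window, takes expected time $\sigma^{-8}\Pi\sum_t n/n_t$. Here $n_t$ is the size of the larger set in modification $t$.

*Proof.* We use backward analysis [21]. Fix a larger set, and let $S_1$ be the number of positive slacks at its classifier $w_1^\star$. Consider the removal of each member $j$ in turn.

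Instance $j$ has positive slack at its leave-one-out classifier if and only if it has positive slack at $w_1^\star$. Also $N(w_1^\star)\ge S_1-1$, so on $\mathcal G$ Lemma 3(c) gives $S_1\lesssim\tau^{-3}(1+S_0)$. Hence

$$\sum_j\Phi_j\lesssim\tau^{-3}\,\mathbb E\sum_j\frac{1\{r_j(w_1^\star)>0\}}{\max(1,S_1)}\le\tau^{-3}.$$

By (10),

$$\sum_j\mathbb E[1_{\mathcal G_j}\mathcal L_j]\lesssim d\ell^2\tau^{-7}. \tag{15}$$

For cross-validation, add all the instances, and then remove and restore each in turn. The first claim follows from (7), Lemma 5, (15) and the proof of Theorem 1.

For independent and identically distributed centres, the terms of (15) become equal after averaging over the centres. Each is then $O(d\ell^2\tau^{-7}/n_t)$, and (7) with Lemma 5 gives the second claim. ∎

## 4. LOWER BOUND RESULTS

The Orthogonal Vectors (OV) problem gives two sets $X,Y$ of $m$ vectors in $\{0,1\}^D$, with $D=\lceil\log^2m\rceil$. It asks whether $u^\top v=0$ for some $u\in X$ and $v\in Y$.

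The OV hypothesis states that for no $\varepsilon>0$ can a bounded-error algorithm solve this in time $O(m^{2-\varepsilon})$. On the word RAM it follows from the randomized strong exponential time hypothesis [22], and that connection has been used for static kernel SVMs [23]. We assume the OV hypothesis in the model of Section 2.1, with Gaussian sampling allowed.

**Theorem 4 (Lower Bounds).** Let $n=20m$, $d=D+2$ and $\varepsilon>0$. Under the OV hypothesis, no algorithm maintains the exact classifier in expected amortized time:

(a) $n^{1-\varepsilon}/(1+\lambda\sigma)$ on mixed sequences, for either loss and any efficiently computable choice of an integer $\lambda\in[2,m]$ and of $0<\sigma\le\log^{-4}m$;

(b) $n^{1-\varepsilon}$ on additions only, for either loss, with $\sigma=0$ and $\lambda=m$;

(c) $n^{1/2-\varepsilon}$ on additions only, for the hinge loss, with $\sigma=\log^{-4}m$ and $\lambda=2\lfloor\sqrt m\rfloor$.

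For $\lambda\sigma\ge1$, part (a) matches Theorem 2 up to a factor $n^{o(1)}$. For $\lambda=2$ and $\sigma=\log^{-4}m$, it gives an almost linear lower bound for mixed sequences, while Theorem 1 is polylogarithmic for additions or removals alone.

*Proof.* Put $\tilde u=(0,u,-\frac12)/\sqrt d$ and $\tilde v=(0,v,1)/\sqrt d$. These vectors have norm at most 1 and satisfy $|\tilde u^\top\tilde v|\ge1/(2d)$. The inner product is negative exactly when $u^\top v=0$.

The reduction draws the noise itself. It first adds one *probe* with centre $(e_1+\tilde u)/2$ for each $u\in X$, and $8p\lambda$ *anchors* with centre $e_1/4$. To query $v\in Y$, it adds $k$ instances with centre $\eta\tilde v$ and reads the classifier. It then cancels the query, either by removing these instances or by adding $k$ instances with centre $-\eta\tilde v$. The values of $k$ and $\eta$ are chosen below.

Let $\hat w$ minimize the quadratic function obtained from (1) by omitting the probes and dropping the positive parts. The reduction maintains $\hat w$ in time $\mathrm{poly}(d)$ per modification. In each case we verify that, with high probability, every query has some $0<\beta\le1/2$ with

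$$\|\hat w-2e_1-\beta\tilde v\|\le\frac\beta{10d},\qquad \|a_i-\bar a_i\|\le\frac\beta{100d}\ \text{ for all }i. \tag{16}$$

Under (16), every instance other than a probe has positive slack at $\hat w$. The slack of probe $u$ differs from $-\beta\tilde u^\top\tilde v/2$ by less than $\beta/(4d)$. It is therefore positive if $u^\top v=0$ and negative otherwise.

If no probe has positive slack, then $\hat w$ is the exact classifier. If some probe has positive slack, the gradient of (1) at $\hat w$ has a negative first coordinate, so $\hat w$ is not the classifier. Comparing the two vectors answers the query.

By the tail bound in Lemma 2, with high probability every noise vector has norm at most $\sigma\sqrt\kappa=o(1/d)$.

(a) Take $\eta=1$ and $k=\lceil c_2d\lambda\sigma\sqrt\kappa\rceil$ for a large constant $c_2$, and cancel by removal. For large $m$ we have $k\le\lambda/2$.

Without noise, $\hat w=2e_1+\beta\tilde v$, where $\beta=k/\lambda$ for $p=1$ and $\beta=k/(\lambda+k\|\tilde v\|^2)$ for $p=2$. The noise changes the gradient of the quadratic at this point by $O(\lambda\sigma\sqrt\kappa)$, so it moves $\hat w$ by $O(\sigma\sqrt\kappa)$. Since $\beta\ge k/(2\lambda)$, condition (16) holds. There are $O(mk)=m(1+\lambda\sigma)\,\mathrm{polylog}\,m$ modifications.

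(b) Take $k=1$, $\eta=1/(10d)$ and $\beta=\eta/\lambda$, and cancel by addition. The linear terms of earlier queries cancel, so $\hat w=2e_1+\beta\tilde v$ for $p=1$. For $p=2$, the query instances add to the Hessian a positive semidefinite matrix of norm at most $2m\eta^2$, acting on $e_1^\perp$. This moves $\hat w$ by at most $2\eta^2\beta$, so (16) holds. There are $O(m)$ modifications.

(c) Take $\eta=1$, $k=\lfloor\sqrt m\rfloor$ and $\beta=1/2$. Cancel by addition, and restart from the empty set after every $k$ queries.

The error in $\hat w$ is a sum of at most $n$ independent Gaussian noise vectors divided by $\lambda$. With high probability its norm is at most $\sigma\sqrt{n\kappa}/\lambda=o(1/d)$ for every query, so (16) holds. There are $O(m^{3/2})$ modifications in total.

In all cases the data set has at most $20m$ instances. An algorithm with the stated amortized time would solve OV in expected time $m^{2-\varepsilon}\,\mathrm{polylog}\,m$. Stopping it at a constant multiple of this bound contradicts the hypothesis. ∎

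## 5. CONCLUSION

For linear SVMs on slightly noisy data, the intervals of sensitivity analysis can be replaced by the exact classifier. For the L2-SVM, the cost per addition, per removal or per cross-validation fold is polylogarithmic in both the data size and the inverse regularization constant. Arbitrary mixing raises the cost to about $1/(C\sigma)$, and under the OV hypothesis this increase is unavoidable.

The bounds are amortized and hold in expectation. They require the modifications to be independent of the noise, and they do not cover a noiseless intercept. The exponents in Theorem 1 are large and have not been optimized, so that result is asymptotic. Two questions remain open: whether the lower bound $n^{1/2-o(1)}$ for additions with the hinge loss can be matched for every $C$, and whether comparable results hold for kernel classifiers.
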